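# Service Placement in Overlapping Small Cells: Sharp Limits on the Speedup of Distributed Best Arm Identification under Correlated Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small base stations (SBSs) can find the best service to host sooner by pooling their observations. Yahya, Sezgin, and Maghsudi treat this task as distributed best arm identification (BAI) in linear bandits. They consider $M$ disjoint cells, where the speedup is at most $M$, and leave overlapping cells open. We determine how far the speedup can be raised when overlap correlates the noise. We assume Gaussian noise with a known covariance $\Sigma\succ0$ that does not depend on the hosted services, and we measure speedup as the error probability tends to zero. For every $\Sigma$, the supremum of the speedup over bandit instances is exactly the value $\Gamma$ of a semidefinite program. Over instances with an intercept, the infimum is exactly a clustering value of $\Sigma^{-1}$, and hosting three services at a time achieves at least $9\Gamma/(8\pi)$. Using the recently proved propeller conjecture, we construct networks showing that this constant is optimal. For $M$ evenly spaced unit discs in a fixed region, with spatially white demand noise, every fixed instance has speedup $\Theta(M^{3/2})$. We also give a finite-confidence algorithm and bound the cost of learning $\Sigma$.

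## I. Introduction

An edge server reduces delay only for the services that it hosts. When demand is unknown, a provider must try several services before committing to one, and a network of SBSs can run these trials in parallel. Yahya, Sezgin, and Maghsudi [1] model the SBSs as agents and the services as arms of a linear bandit. The leading term of their per-agent sample bound scales as $1/M$, and they identify $M$ as the optimal speedup. Their cells are disjoint, and they name overlapping coverage as a direction for future work.

Overlapping cells see some of the same users, so their demand fluctuations are correlated. This may appear to be a loss, because two SBSs that host the same service collect nearly the same observation. If they host different services, however, the shared fluctuation cancels in the difference of their rewards. The speedup then depends on which SBS hosts which service, and there are $K^M$ ways to place $K$ services.

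In this paper, we find the exact limits of this speedup. Overlap enters our model only through the noise, which is Gaussian and does not depend on the hosted services. We do not model the splitting of requests between SBSs. The covariance is known except in Section VIII.

### A. Paper Contributions

With speedup measured as the error probability tends to zero, our results are as follows.

- We prove a lower bound on the learning time that holds with unlimited communication. It caps the speedup at a semidefinite programming value $\Gamma$. For every network, we construct instances that approach this cap.
- We find the exact worst-case speedup of every network, both over all instances and over instances with an intercept. For the latter, with unit noise variances, any correlation makes the speedup exceed $M$.
- With an intercept, a fixed three-coloring of the SBSs achieves a speedup of at least $9\Gamma/(8\pi)$. No algorithm can guarantee a larger constant.
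- For evenly spaced unit discs in a fixed region with spatially white demand noise, we prove that the speedup is $\Theta(M^{3/2})$ on every fixed instance.
- We give a finite-confidence algorithm whose number of communication rounds is logarithmic in the inverse gap. If the covariance is unknown, $O(M+\log(1/\delta))$ initial rounds suffice at error probability $\delta$. In the worst case, order $M$ rounds are needed before the speedup can exceed order $M$.

### B. Paper Organization

Section II reviews earlier work. Sections III and IV give the model and define the speedup. Section V states the main results, and Section VI presents the algorithm. Sections VII and VIII treat heterogeneity and unknown correlation. Section IX evaluates an example, and Section X concludes. The longer proofs are in the appendices.

## II. Related Work

### A. BAI in Linear Bandits

The single-agent complexity of linear BAI is an optimal design value [2], [4], which is attained as the error probability vanishes [5]. The algorithm of [1] distributes LinGapE [3]. Collaborative BAI is also studied in [8]–[11], where logarithmically many communication rounds give a speedup of nearly $M$. These works do not model correlation between agents. Saad et al. [12] exploit correlation between simultaneously sampled arms. There the covariance belongs to the arms, so the question of assigning arms to agents does not arise.

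Theorem 1 adapts the change of measure of [6] and the verification scheme of [7]. Our algorithm follows the elimination scheme of [4].

### B. The Service Placement Problem

Chen et al. [13] study bandit-based service placement with overlapping coverage. Their objective is cumulative regret, whereas we follow [1] and minimize the time needed to identify one service.

### C. Correlated Designs and Kernel Clustering

Giving different treatments to correlated units is a classical idea in experimental design [14]. For two treatments, Bhat et al. [15] obtain a $2/\pi$ approximation by semidefinite rounding.

Khot and Naor [16], [17] proved Grothendieck inequalities for kernel clustering, with tight examples built from points on a sphere. Lemma 3 is a special case of their inequality, and Theorem 3(iii) realizes such an example with overlapping cells. Their propeller conjecture was proved in $\mathbb R^3$ in [18], and in every dimension in the recent preprints [19], [20]. Only Theorem 3(iii) uses it.

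To our knowledge, the identification of the clustering and semidefinite values as the exact extremes of the BAI speedup is new, as is the $M^{3/2}$ law.

## III. System Model

**Notations:** We write $[K]=\{1,\dots,K\}$. The indicator vector of a set $V$ is $\mathbf 1_V$, the all-ones vector is $\mathbf 1$, and $\preceq$ is the positive semidefinite order. For $A\succeq0$, let
$$\|y\|_{A^{-1}}^2=\sup_u\,(2u^\top y-u^\top Au).$$
This equals $y^\top A^\dagger y$ if $y$ is in the range of $A$, and is infinite otherwise. It is always at least $y_i^2/A_{ii}$ when $y_i\ne0$.

An *instance* consists of $K\ge2$ distinct context vectors $x_1,\dots,x_K$ that span $\mathbb R^d$, and an unknown $\theta^*\in\mathbb R^d$ for which a unique service $k^*$ maximizes $x_k^\top\theta^*$. No bound on $\theta^*$ is known. Put
$$y_k=x_{k^*}-x_k,\qquad \Delta_k=y_k^\top\theta^*,\qquad \Delta_{\min}=\min_{k\ne k^*}\Delta_k .$$
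The instance has an *intercept* if some $u_0$ satisfies $u_0^\top x_k=1$ for all $k$. This covers all models with a constant feature and all unstructured bandits.

In round $t$, the network chooses a *placement* $a_t\in[K]^M$, and SBS $m$ observes
$$r_{t,m}=x_{a_{t,m}}^\top\theta^*+\eta_{t,m}.$$
The noise vector $\eta_t\sim\mathcal N(0,\Sigma)$ is independent of the past and of $a_t$. We assume $\Sigma\succ0$ and write $Q=\Sigma^{-1}$.

For example, suppose the cells $\mathcal C_m$ are planar sets of equal area, and $\eta_{t,m}$ is the normalized integral of spatial white noise over $\mathcal C_m$. Then
$$\Sigma_{mm'}=|\mathcal C_m\cap\mathcal C_{m'}|\,/\,|\mathcal C_1|.$$
We call this a *coverage matrix*. Disjoint cells give $\Sigma=I$.

## IV. Problem Formulation

An algorithm chooses placements adaptively, stops after $T$ rounds, and returns a service. Thus $T$ is the number of samples per agent. The algorithm is *$\delta$-correct* if, for every parameter with a unique best service, it returns a wrong service with probability at most $\delta$. Our lower bounds allow all observations to be shared immediately.

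Let $X_a$ be the matrix with rows $x_{a_m}^\top$. For distributions $\mu$ on $[K]^M$ and $w$ on $[K]$, define
$$A(\mu)=\mathbb E_{a\sim\mu}[X_a^\top QX_a],\qquad A_w=\sum_kw_kx_kx_k^\top,$$
$$\bar x_w=\sum_kw_kx_k,\qquad C_w=A_w-\bar x_w\bar x_w^\top .$$
The function
$$\Phi(A)=\max_{k\ne k^*}\|y_k\|^2_{A^{-1}}/\Delta_k^2$$
is lower semicontinuous and nonincreasing, and $\Phi(cA)=\Phi(A)/c$ for $c>0$. Set
$$H_\Sigma=\min_\mu\Phi(A(\mu)),\qquad H=\min_w\Phi(A_w),\qquad H^\circ=\min_w\Phi(C_w).$$
Here $H$ is the complexity for one SBS with unit noise variance. The value $H^\circ$ is finite, because every $y_k$ is in the range of $C_w$ for uniform $w$.

**Theorem 1.** *For $\delta\le0.4$, every $\delta$-correct algorithm satisfies*
$$\mathbb E[T]\ge2H_\Sigma\log\frac1{2.4\delta}.$$
*For each $\epsilon>0$, there are $\delta$-correct algorithms that satisfy, for every $\theta^*$,*
$$\limsup_{\delta\to0}\frac{\mathbb E[T]}{\log(1/\delta)}\le2(1+\epsilon)^4H_\Sigma .$$

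*Proof.* See Appendix B. ∎

As $\delta\to0$, the optimal *speedup* over one SBS is therefore
$$S=H/H_\Sigma .$$

## V. Limits of the Speedup

### A. The Range of the Speedup

For a partition $\mathcal V$ of $[M]$, let $q(\mathcal V)=\sum_{V\in\mathcal V}\mathbf 1_V^\top Q\mathbf 1_V$. We associate three numbers with the network:
$$\gamma=\mathbf 1^\top Q\mathbf 1,\qquad \kappa=\max_{\mathcal V}q(\mathcal V),$$
$$\Gamma=\max\{\operatorname{tr}(QY):Y\succeq0,\ Y_{mm}=1\ \forall m\}=\min\Big\{\sum_m\lambda_m:\operatorname{diag}(\lambda)\succeq Q\Big\}.\tag{1}$$
The two programs in (1) are dual and strictly feasible, so their values agree and are attained. We have $\gamma\le\kappa\le\Gamma$, since $Y=\sum_{V\in\mathcal V}\mathbf 1_V\mathbf 1_V^\top$ is feasible.

The last constraint in (1) is equivalent to $\Sigma\succeq\operatorname{diag}(1/\lambda_m)$. It says that the noise contains independent private components of variances $1/\lambda_m$, which no placement can cancel.

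**Theorem 2.** *Fix $\Sigma\succ0$. Every instance satisfies*
$$\frac H\Gamma\le H_\Sigma\le\min\Big\{\frac H\gamma,\frac{H^\circ}\kappa\Big\},\tag{2}$$
*and $H^\circ=H$ if the instance has an intercept. Moreover, with $K$ and $d$ unrestricted,*
$$\inf_{\text{all}}S=\gamma,\qquad \inf_{\text{intercept}}S=\kappa,\qquad \sup_{\text{all}}S=\sup_{\text{intercept}}S=\Gamma .$$

*Proof.* See Appendix C. ∎

For $\Sigma=I$, all three numbers equal $M$, so the speedup sought in [1] is optimal for disjoint cells. For two cells with unit variances and correlation $\rho\ge0$, the numbers are $2/(1+\rho)$, $2/(1-\rho^2)$, and $2/(1-\rho)$.

### B. Three Services at a Time

With an intercept, independent noise is the least favorable case, and a simple placement rule comes within a constant factor of the cap.

**Theorem 3.**

*(i) If $\Sigma$ has unit diagonal, then $\kappa\ge\operatorname{tr}Q\ge M$. Moreover, $\kappa=M$ only if $\Sigma=I$.*

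*(ii) Every $\Sigma\succ0$ admits a partition $\mathcal V_3$ with at most three classes and $q(\mathcal V_3)\ge\frac9{8\pi}\Gamma$. Every instance with an intercept satisfies*
$$\frac9{8\pi}\,\Gamma\le S\le\Gamma ,$$
*and placements that are constant on the classes of $\mathcal V_3$ suffice for the lower bound.*

*(iii) For every $\epsilon>0$, there are a coverage matrix and an instance with an intercept for which $S\le(\frac9{8\pi}+\epsilon)\Gamma$.*

*Proof.* See Appendix D. ∎

The partition $\mathcal V_3$ depends only on the network, as a frequency reuse pattern does. The cells in (iii) need not be convex.

The same partition is nearly optimal without an intercept. Let $\mathcal P$ be the set of at most $K^3$ placements that are constant on its classes, and let $H_{\mathcal P}$ be the minimum of $\Phi(A(\mu))$ over distributions on $\mathcal P$.

**Proposition 1.** *Let $F=\min_w\Phi(\Gamma C_w+\gamma\bar x_w\bar x_w^\top)$. Every instance satisfies*
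$$F/2\le H_\Sigma\le H_{\mathcal P}\le\tfrac{8\pi}9F.$$
*In particular, $H_{\mathcal P}\le\frac{8\pi}9\min\{2H_\Sigma,H^\circ/\Gamma\}$.*

*Proof.* The first inequality follows from Lemma 2(i) in Appendix A, and the second is immediate. For each $w$, Lemma 2(ii) gives a distribution on $\mathcal P$ with $A(\mu)\succeq\frac9{8\pi}(\Gamma C_w+\gamma\bar x_w\bar x_w^\top)$, which proves the third. Finally, $F\le H^\circ/\Gamma$. ∎

### C. Dense Small Cell Networks

Consider $M\ge2$ unit discs whose distinct centers lie in a disc of radius $B$. Let $h$ be the least distance between two centers, and let $\Sigma^{\rm cov}$ be the coverage matrix. To allow private measurement noise, take
$$\Sigma=(1-\nu)\Sigma^{\rm cov}+\nu I,\qquad \nu\in[0,1].$$

**Theorem 4.** *This matrix is positive definite, and for some $c_B>0$ depending only on $B$,*
$$\frac{M}{\frac{16B}{\pi\sqrt M}+2\nu}\le\kappa\le\Gamma\le\frac M{\max\{c_Bh,\nu\}}.$$
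*If $h\ge h_0/\sqrt M$, with $B$ and $h_0>0$ fixed, then every fixed instance has*
$$S=\Theta\big(\min\{M^{3/2},M/\nu\}\big).$$
*Over instances with an intercept, the implied constants depend only on $B$ and $h_0$.*

*Proof.* See Appendix E. ∎

For $\nu=0$, densification thus yields a superlinear speedup although the covered area stays bounded. Under the spacing condition, no amount of communication improves the exponent $3/2$.

## VI. The TriPlace Algorithm

### A. The Placement Strategy

TriPlace uses only placements in $\mathcal P$. It starts with the active set $\mathcal S_1=[K]$.

**Algorithm 1 (TriPlace).** For $\ell=1,2,\dots$, while $|\mathcal S_\ell|>1$:

1. The coordinator chooses a distribution $\mu_\ell$ on $\mathcal P$ that minimizes $\max_{i,j\in\mathcal S_\ell}\|x_i-x_j\|^2_{A(\mu)^{-1}}$. Call the minimum $\rho_\ell$. By Carathéodory's theorem, we may take a support of size at most $d^2+1$.
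2. It sets $n_\ell=2\cdot4^\ell\rho_\ell\log(4K\ell^2/\delta)$ and broadcasts a schedule that uses each placement $a$ for $\lceil n_\ell\mu_\ell(a)\rceil$ rounds.
3. After the schedule, SBS $m$ uploads the vector $b_m=\sum_tr_{t,m}\sum_{m'}Q_{mm'}x_{a_{t,m'}}$, where $t$ runs over this phase.
4. The coordinator computes $A_\ell=\sum_tX_{a_t}^\top QX_{a_t}$ and $\hat\theta_\ell=A_\ell^\dagger\sum_mb_m$.
5. It forms $\mathcal S_{\ell+1}$ by removing each $k$ with $\max_{j\in\mathcal S_\ell}(x_j-x_k)^\top\hat\theta_\ell>2^{-\ell}$.

The remaining service is returned.

### B. Sample Complexity and Communication Rounds

**Theorem 5.** *TriPlace is $\delta$-correct. Suppose all gaps are at most $2$, and let $L=\lceil\log_2(4/\Delta_{\min})\rceil$. With probability at least $1-\delta$, it returns $k^*$ after at most $L$ communication rounds, and*
$$T\le L\Big(358\min\Big\{2H_\Sigma,\frac{H^\circ}\Gamma\Big\}\log\frac{4KL^2}\delta+d^2+1\Big).\tag{3}$$

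*Proof.* See Appendix F. ∎

This matches Theorem 1 up to logarithmic factors and the rounding term $L(d^2+1)$. Each SBS uploads only $d$ numbers per communication round.

## VII. Extensions to Heterogeneous Agents and Services

### A. Unequal User Density

In [1], a user density $c_m>0$ multiplies the contexts of SBS $m$. Dividing its rewards by $c_m$ recovers our model, with $Q$ replaced by $\operatorname{diag}(c)\,Q\operatorname{diag}(c)$. For independent unit-variance noise, Theorem 2 gives $S=\sum_mc_m^2$ on every instance.

### B. Unequal Delay Gains

The reward model of [1] is derived with $x_k=G_kD_k$, where $D_k$ is a demand vector and the known gain $G_k>0$ also multiplies the noise. After we divide each reward by its gain, the information matrices are built from the $D_k$, while $\Phi$ is unchanged.

The proofs of (2) and Proposition 1 use only the monotonicity and homogeneity of $\Phi$, so both remain valid. The identity $H^\circ=H$ may fail. If the $D_k$ affinely span $\mathbb R^d$, however, then $H^\circ$ is finite, and $H/H_\Sigma=\Theta(\Gamma)$ for each fixed instance.

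## VIII. Robustness to Unknown Correlation

**Theorem 6.** *Suppose that the algorithm is not told $\Sigma$.*

*(i) The guarantees of Theorem 5 can be met with $\lceil32M+64\log(4/\delta)\rceil+1$ extra rounds and one extra communication round. In (3), replace $358$ by $1432$ and $\delta$ by $\delta/2$.*

*(ii) Let $M\ge7$, $\delta<1/22$, and $G>1$. For a unit vector $u$, put $\Sigma_u=I-(1-1/G)uu^\top$, which has $\kappa\ge G$. Consider an algorithm that is $\delta$-correct when $\Sigma=I$. Suppose that on some instance, under every $\Sigma_u$, it returns $k^*$ within $n$ rounds with probability at least $1/2$. Then*
$$n\ge\min\Big\{\frac M2,\ \frac H{4M}\log\frac1{22\delta}\Big\}.$$

*Proof.* See Appendix G. ∎

However large the available speedup $G$ is, such an algorithm needs order $M$ rounds to improve on the independent-noise rate by more than a constant. The matrices $\Sigma_u$ are not coverage matrices, so knowledge of the geometry may reduce this cost.

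## IX. Numerical Results

Consider a road covered by the cells $[m-1,m+1]\times[0,1]$ for $m\in[M]$. Neighbors have correlation $1/2$, and other pairs are uncorrelated. Inverting this tridiagonal matrix gives
$$Q_{mm'}=(-1)^{m+m'}\,\frac{2m(M+1-m')}{M+1},\qquad m\le m'.$$
The choice $Y_{mm'}=(-1)^{m+m'}$ matches every sign, so
$$\Gamma=\sum_{m,m'}|Q_{mm'}|=\frac{M(M+1)(M+2)}6 .$$
The partition into odd and even SBSs collects exactly the positive entries, so $\kappa=(\Gamma+\gamma)/2$. The table evaluates these quantities at the network sizes simulated in [1].

| $M$ | 2 | 4 | 6 |
|---|---|---|---|
| $\gamma$ (worst instance) | 1.33 | 2.40 | 3.43 |
| $\kappa$ (worst instance with an intercept) | 2.67 | 11.20 | 29.71 |
| $\Gamma$ (best instance) | 4 | 20 | 56 |

On this network, the speedup is cubic in $M$ for every instance with an intercept.

## X. Conclusion and Future Work

Under Gaussian noise with a known, service-independent covariance, the speedup limit $M$ for disjoint cells is replaced by $\Gamma$. With an intercept, three services at a time achieve the fraction $9/(8\pi)$ of this limit, and no larger fraction can be guaranteed. Open directions include correlation that depends on the hosted services, the splitting of requests between SBSs, and the best constant for convex cells.

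## Appendix A: Auxiliary Lemmas

Let $\mathrm{kl}$ denote the binary relative entropy.

**Lemma 1.** *Let $T$ be a stopping time, and let $\mathcal E\subseteq\{T<\infty\}$ be determined by time $T$. Suppose $\mathbb P_{\theta^*}[\mathcal E]\ge p>\delta$, while $\mathbb P_\theta[\mathcal E]\le\delta$ whenever $\theta$ has a unique best service other than $k^*$. Then $\mathbb E_{\theta^*}[T]\ge2H_\Sigma\,\mathrm{kl}(p,\delta)$.*

*Proof.* Assume $\mathbb E[T]<\infty$. Let $\mu(a)$ be the expected number of uses of $a$, divided by $\mathbb E[T]$. One use of $a$ has relative entropy $\frac12u^\top X_a^\top QX_au$ between $\theta^*$ and $\theta=\theta^*-u$. Apply the chain rule and data processing [6, Lemma 1] at time $\min\{T,n\}$, and let $n\to\infty$. For every $\theta$ as in the statement, this gives
$$\tfrac12\,\mathbb E[T]\,u^\top A(\mu)u\ge\mathrm{kl}(p,\delta).$$
Parameters with a unique best service are dense, so the inequality extends to every $u$ with $u^\top y_k\ge\Delta_k$ for some $k\ne k^*$. The infimum of $u^\top A(\mu)u$ over these $u$ is $1/\Phi(A(\mu))\le1/H_\Sigma$. ∎

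**Lemma 2.**

*(i) For every $\mu$, there is a $w$ such that*
$$A(\mu)\preceq\Gamma A_w\quad\text{and}\quad A(\mu)\preceq2(\Gamma C_w+\gamma\bar x_w\bar x_w^\top).$$

*(ii) For every $w$ and every partition $\mathcal V$, there is a $\mu$, supported on placements that are constant on the classes, such that*
$$A(\mu)=q(\mathcal V)\,C_w+\gamma\bar x_w\bar x_w^\top .$$

*Proof.* (i) Take $\lambda$ optimal in (1), and put $w_k=\Gamma^{-1}\sum_m\lambda_m\mathbb P_\mu[a_m=k]$. Then
$$A(\mu)\preceq\mathbb E\sum_m\lambda_mx_{a_m}x_{a_m}^\top=\Gamma A_w .$$
Next write $X_a=\tilde X_a+\mathbf 1\bar x_w^\top$. We have
$$X_a^\top QX_a\preceq2\tilde X_a^\top\operatorname{diag}(\lambda)\tilde X_a+2\gamma\bar x_w\bar x_w^\top,$$
and the first term on the right has expectation $2\Gamma C_w$.

(ii) Give each class one service, drawn independently from $w$. Then $\mathbb E[x_{a_m}x_{a_{m'}}^\top]$ equals $C_w+\bar x_w\bar x_w^\top$ if $m$ and $m'$ share a class, and $\bar x_w\bar x_w^\top$ otherwise. Multiply by $Q_{mm'}$ and sum. ∎

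**Lemma 3 (Khot and Naor [16], [17]).** *Some partition with at most three classes has $q(\mathcal V)\ge\frac9{8\pi}\Gamma$.*

*Proof.* Write an optimal $Y$ in (1) as the Gram matrix of unit vectors $v_m\in\mathbb R^M$. Divide the plane into three $120^\circ$ sectors $P_j$. For a standard Gaussian $g\in\mathbb R^2$, integration in polar coordinates shows that $z_j=\mathbb E[g\,1\{g\in P_j\}]$ has squared norm $3/(8\pi)$.

Let $W$ be a $2\times M$ standard Gaussian matrix, and put $V_j=\{m:Wv_m\in P_j\}$. Define the residual vector $R_j$ by
$$1\{m\in V_j\}=z_j^\top Wv_m+R_{j,m}.$$
Since $\mathbb E[Wv_{m'}\mid Wv_m]=Y_{mm'}Wv_m$, we have $\mathbb E[R_{j,m}Wv_{m'}]=0$. Hence
$$\mathbb E[\mathbf 1_{V_j}\mathbf 1_{V_j}^\top]=\|z_j\|^2Y+\mathbb E[R_jR_j^\top]\succeq\tfrac3{8\pi}Y .$$
Taking the trace against $Q$ and summing over $j$ gives $\mathbb E[q(\mathcal V)]\ge\frac9{8\pi}\Gamma$. ∎

We use the next two results without proof.

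**Lemma 4 (Propeller bound [19], [20, Theorem 1.1]).** *Let $g$ be standard Gaussian in $\mathbb R^n$. Every finite measurable partition $(P_j)$ of $\mathbb R^n$ satisfies*
$$\sum_j\big\|\mathbb E[g\,1\{g\in P_j\}]\big\|^2\le\frac9{8\pi}.$$

**Lemma 5 (Logvinenko–Sereda; see [21]).** *Suppose that a measurable set $E\subseteq\mathbb R^2$ meets every disc of some fixed radius in area bounded away from zero. For each $R>0$, there is a constant $C$ such that $\int|\hat f|^2\le C\int_E|\hat f|^2$ for all $f\in L^2$ supported in a disc of radius $R$. Here $\hat f$ is the Fourier transform of $f$.*

## Appendix B: Proof of Theorem 1

If $\mathbb E[T]<\infty$, apply Lemma 1 to the event that $k^*$ is returned. The lower bound follows from $\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}$ [6].

For the upper bound, we use the following fact. On a fixed schedule, put $A=\sum_tX_{a_t}^\top QX_{a_t}$ and $\hat\theta=A^\dagger\sum_tX_{a_t}^\top Qr_t$. For $y$ in the range of $A$,
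$$y^\top\hat\theta\sim\mathcal N\big(y^\top\theta^*,\|y\|^2_{A^{-1}}\big).\tag{4}$$

Let $\beta=\log(1/\delta)$, $\beta_j=\log(2^j/\delta)$, and $n_j=j\lceil\sqrt\beta\rceil$. Run the following attempt for $j=1,2,\dots$, each time on fresh data.

1. Host each service at all SBSs for $n_j$ rounds, and form an estimate $\tilde\theta$. Let $i$, $\tilde\Delta_k$, $\tilde H$, and $\tilde\mu$ be its best service, gaps, value of $H_\Sigma$, and optimal design. The best service is almost surely unique.
2. If $\tilde H>n_j$, end the attempt. Otherwise use each placement $a$ for $\lceil2(1+\epsilon)^2\beta_j\tilde H\tilde\mu(a)\rceil$ rounds, and form $\hat\theta$ from these rounds alone.
3. Return $i$ if $(x_i-x_k)^\top\hat\theta\ge\tilde\Delta_k/(1+\epsilon)$ for all $k\ne i$.

**Correctness.** By (4), the $k$th statistic has variance at most $\tilde\Delta_k^2/(2(1+\epsilon)^2\beta_j)$. If $i\ne k^*$, the statistic for $k^*$ has negative mean, so it passes with probability at most $e^{-\beta_j}$. These probabilities sum to $\delta$.

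**Expected time.** Below, $c>0$ depends only on the instance, $\Sigma$, and $\epsilon$. With probability at least $1-2Ke^{-cn_j}$, every $y_k^\top\tilde\theta$ with $k\ne k^*$ is within a factor $1+\epsilon/2$ of $\Delta_k$. On this event $i=k^*$, and $\tilde H\le(1+\epsilon)^2H_\Sigma\le n_j$ for small $\delta$. Each statistic then has mean at least $\tilde\Delta_k/(1+\epsilon/2)$, so all of them pass with probability at least $1-Ke^{-c\beta_j}$.

Thus each attempt fails to stop with probability $o(1)$ as $\delta\to0$, uniformly in $j$. Its expected length is at most
$$Kn_j+K^M+2(1+\epsilon)^2\beta_j\big((1+\epsilon)^2H_\Sigma+2Kn_je^{-cn_j}\big).$$
This is $(2(1+\epsilon)^4H_\Sigma+o(1))\beta$ for $j=1$, and $O(j\beta)$ in general. The attempts are independent, so those with $j\ge2$ contribute $o(\beta)$. ∎

## Appendix C: Proof of Theorem 2

Lemma 2(i) gives $H_\Sigma\ge H/\Gamma$. Lemma 2(ii) with one class gives $A(\mu)=\gamma A_w$. With an optimal partition, it gives $A(\mu)\succeq\kappa C_w$. This proves (2).

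Since $C_w\preceq A_w$, we have $H^\circ\ge H$. Suppose there is an intercept. For any $u$, the vector $u'=u-(u^\top\bar x_w)u_0$ satisfies
$$u'^\top y_k=u^\top y_k,\qquad u'^\top A_wu'=u^\top C_wu .$$
Hence $\Phi(C_w)\le\Phi(A_w)$, and $H^\circ=H$. It remains to construct instances that approach the three bounds.

**1) Speedup close to $\gamma$.** Take $d=1$, $x_1=1$, $x_2=1-\epsilon$, and $\theta^*=1$. Then $\Phi(A)=1/A$ and $H=1$. Therefore $S=\max_aX_a^\top QX_a$, which tends to $\gamma$ as $\epsilon\to0$.

**2) Speedup close to $\kappa$.** Take the standard basis $x_k=e_k$ of $\mathbb R^K$ and $\theta^*=e_1$. This instance has an intercept.

For any placement, $\operatorname{tr}(X_a^\top QX_a)$ is the value $q$ of the partition of the SBSs by hosted service. Thus $\operatorname{tr}A(\mu)\le\kappa$, and some $k\ge2$ has $A(\mu)_{kk}\le\kappa/(K-1)$. It follows that $H_\Sigma\ge(K-1)/\kappa$.

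Weights proportional to $(\sqrt{K-1},1,\dots,1)$ give $H\le(1+\sqrt{K-1})^2$. Hence
$$S\le\kappa\Big(1+\frac1{\sqrt{K-1}}\Big)^2,$$
which tends to $\kappa$ as $K\to\infty$.

**3) Speedup close to $\Gamma$.** Let $v_m\in\mathbb R^M$ be unit vectors whose Gram matrix is optimal in (1). Fix $\epsilon,s\in(0,1)$. In $\mathbb R^M\times\mathbb R\times\mathbb R$, take $\theta^*=(0,1,0)$ and the following contexts, with repetitions removed:

- the best service $(0,0,1)$;
- the rivals $(\epsilon e_i,-\epsilon^2,1)$ for $i\in[M]$;
- the probes $(Uv_m,-1,1)$ for $m\in[M]$ and every signed permutation matrix $U$.

The last coordinate is an intercept. For every $w$, the first $M$ diagonal entries of $A_w$ sum to at most $1$, so one of them is at most $1/M$. The corresponding rival has gap $\epsilon^2$, which gives $H\ge M/\epsilon^2$.

Define $\mu$ as follows. With probability $s$, every SBS hosts the best service. Otherwise draw $U$ uniformly, and let SBS $m$ host $(Uv_m,-1,1)$. We have $\mathbb E[U]=0$, and $\mathbb E[UZU^\top]=(\operatorname{tr}Z/M)I$ for every matrix $Z$. Therefore
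$$A(\mu)=\operatorname{diag}\Big(\frac{(1-s)\Gamma}M\,I,\ J\Big),$$
where $J$ is a positive definite $2\times2$ matrix that does not depend on $\epsilon$. Evaluating $\Phi$ gives
$$H_\Sigma\le\frac M{(1-s)\Gamma\epsilon^2}+(J^{-1})_{11}.$$
Letting $\epsilon\to0$ and then $s\to0$ gives $S\to\Gamma$. ∎

## Appendix D: Proof of Theorem 3

**(i)** The partition into singletons gives $\kappa\ge\operatorname{tr}Q$. Cauchy–Schwarz on the eigenvalues gives $\operatorname{tr}Q\cdot\operatorname{tr}\Sigma\ge M^2$, with equality only for multiples of $I$. Here $\operatorname{tr}\Sigma=M$.

**(ii)** Combine Lemma 3, Lemma 2(ii), and Theorem 2.

**(iii)** By Theorem 2, it suffices to find coverage matrices with $\kappa/\Gamma$ arbitrarily close to $9/(8\pi)$. This ratio is a continuous, scale-invariant function of the nonzero matrix $Q\succeq0$. We first bound it for a projection $P$, and then approximate $P$ by scaled inverses of coverage matrices.

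*Step 1: Vectors.* Fix $n\ge2$. Choose a list $v_1,\dots,v_M$ of rational unit vectors in $\mathbb R^n$ whose empirical distribution is within $1/n$ of the uniform distribution on the sphere in Wasserstein-1 distance. This is possible because rational points are dense on the sphere.

Averaging over signed permutations does not increase this distance, so we may assume that the list is invariant under them, counting multiplicity. We may also repeat the whole list as often as we wish.

Invariance gives $\sum_mv_mv_m^\top=(M/n)I$. Let $Y$ be the Gram matrix of the list. Then $P=(n/M)Y$ is the orthogonal projection onto
$$\mathcal L=\{(u^\top v_m)_{m\in[M]}:u\in\mathbb R^n\}.$$
For $Q=P$, we have $\Gamma\ge\operatorname{tr}(PY)=M$.

*Step 2: Partitions.* For a partition $(V_j)$, put $\zeta_j=M^{-1}\sum_{m\in V_j}v_m$. Its value for $Q=P$ is $q=nM\sum_j\|\zeta_j\|^2$. Choose vectors $u_j$ with
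$$\sum_j\|u_j\|^2=1,\qquad\sum_ju_j^\top\zeta_j=\Big(\sum_j\|\zeta_j\|^2\Big)^{1/2}.$$
The function $\psi(v)=\max_ju_j^\top v$ is 1-Lipschitz and positively homogeneous. For a standard Gaussian $g\in\mathbb R^n$, it follows that
$$\Big(\sum_j\|\zeta_j\|^2\Big)^{1/2}\le\frac1M\sum_m\psi(v_m)\le\frac1n+\frac{\mathbb E[\psi(g)]}{\mathbb E\|g\|}.$$
Partition $\mathbb R^n$ by the least index attaining the maximum in $\psi$. Cauchy–Schwarz and Lemma 4 give $\mathbb E[\psi(g)]\le\sqrt{9/(8\pi)}$. Thus, for $Q=P$,
$$\frac\kappa\Gamma\le\Big(\frac1{\sqrt n}+\sqrt{\frac9{8\pi}}\cdot\frac{\sqrt n}{\mathbb E\|g\|}\Big)^2.$$
The right side tends to $9/(8\pi)$ as $n\to\infty$.

*Step 3: Balanced sets.* Call a nonempty set $Z\subseteq[M]$ *balanced* if $\sum_{m\in Z}v_m=0$. We claim that, after enough repetitions of the list, the indicators of balanced sets span $\mathcal L^\perp$. They clearly lie in $\mathcal L^\perp$.

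Suppose $f$ is orthogonal to all of them. Every antipodal pair is balanced, so $f_m=\varphi(v_m)$ for an odd function $\varphi$. The linear relations $\sum_vc_vv=0$ among the distinct vectors have a basis with integer coefficients. Represent each basis relation by taking $|c_v|$ copies of $\operatorname{sign}(c_v)v$. With enough repetitions this is a balanced set, so $\sum_vc_v\varphi(v)=0$. Hence $\varphi$ respects every linear relation and extends to a linear functional. Thus $f\in\mathcal L$, which proves the claim.

*Step 4: Cells.* Create disjoint planar zones of area $1$, one for each balanced set $Z$, covered by exactly the SBSs in $Z$. Match the SBSs into antipodal pairs. This matching preserves balanced sets, so partners cover equal areas. By enlarging the zones of the matched pairs, we can therefore make all cell areas equal.

The resulting matrix $\Sigma_0$ of intersection areas is a combination, with positive coefficients, of all the matrices $\mathbf 1_Z\mathbf 1_Z^\top$. By Step 3, its kernel is $\mathcal L$.

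Finally, give each SBS a private zone of area $s$. The coverage matrix is proportional to $\Sigma_0+sI$, and $s(\Sigma_0+sI)^{-1}\to P$ as $s\to0$. Step 2 and continuity complete the proof. ∎

## Appendix E: Proof of Theorem 4

Let $z_m$ be the centers of the cells.

**Bounding $\Gamma$ from above.** The indicator of the unit disc has Fourier transform $\chi(\omega)=2\pi J_1(\|\omega\|)/\|\omega\|$. The Bessel function satisfies
$$J_1(r)=\sqrt{\tfrac2{\pi r}}\,\big(\cos(r-3\pi/4)+O(1/r)\big).$$
Hence $|\chi(\omega)|^2\le C\|\omega\|^{-3}$ for all $\omega\ne0$. For a large absolute constant $r_0$, we also have $|\chi(\omega)|^2\ge c\|\omega\|^{-3}$ on
$$E=\{\omega:\|\omega\|\ge r_0,\ |\cos(\|\omega\|-3\pi/4)|\ge1/2\}.$$
Outside a fixed disc, $E$ consists of annuli of width $2\pi/3$ that repeat with period $\pi$. It therefore satisfies the hypothesis of Lemma 5.

For $u\in\mathbb R^M$, let $f_1=\sum_mu_m1_{\mathcal C_m}$. Let $f_0$ be the same sum with each cell shrunk to radius $h/2$. The small discs have disjoint interiors and lie in a disc of radius $2B$. We have
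$$\|f_1\|_2^2=\pi\,u^\top\Sigma^{\rm cov}u,\qquad \|f_0\|_2^2=\frac{\pi h^2}4\|u\|^2 .$$
Writing $p(\omega)=\sum_mu_me^{-i\omega^\top z_m}$, we obtain for $\omega\in E$
$$|\hat f_0(\omega)|^2=(h/2)^4|\chi(h\omega/2)|^2|p(\omega)|^2\le\frac{Ch}2\|\omega\|^{-3}|p(\omega)|^2\le\frac{Ch}{2c}|\hat f_1(\omega)|^2 .$$
Lemma 5 and Plancherel's identity give $\|f_0\|_2^2\le C_Bh\|f_1\|_2^2$, where $C_B$ depends only on $B$. Thus $\Sigma^{\rm cov}\succeq c_Bh\,I$ with $c_B=1/(4C_B)$.

The unit diagonal forces $c_Bh\le1$, so $\Sigma\succeq\max\{c_Bh,\nu\}I$. The second program in (1) now gives the bound on $\Gamma$.

**Bounding $\kappa$ from below.** Let $m'$ be a nearest neighbor of $m$, at distance $h_m$. The two cells have a symmetric difference of area at most $4h_m$. By Cauchy–Schwarz,
$$\frac1{Q_{mm}}\le(e_m-e_{m'})^\top\Sigma(e_m-e_{m'})\le\frac{4h_m}\pi+2\nu .$$
The discs of radii $h_m/2$ about the centers have disjoint interiors and lie in a disc of radius $2B$. Hence $\sum_mh_m^2\le16B^2$, and the mean of the $h_m$ is at most $4B/\sqrt M$. Jensen's inequality and $\kappa\ge\operatorname{tr}Q$ give the bound.

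The statements about $S$ follow from (2), which gives $\kappa H/H^\circ\le S\le\Gamma$. ∎

## Appendix F: Proof of Theorem 5

Condition on the history before phase $\ell$, and suppose $k^*\in\mathcal S_\ell$. Since $A_\ell\succeq n_\ell A(\mu_\ell)$, (4) gives, for each $k\in\mathcal S_\ell$,
$$\mathbb P\big[|y_k^\top(\hat\theta_\ell-\theta^*)|>2^{-\ell}\big]\le2\exp\Big(-\frac{n_\ell4^{-\ell}}{2\rho_\ell}\Big)=\frac\delta{2K\ell^2}.$$
With probability at least $1-\delta$, none of these deviations occurs. In that case $k^*$ is never removed, and phase $\ell$ removes every service with $\Delta_k>2^{1-\ell}$. This proves correctness and the bound of $L$ phases.

On the same event, every $k\in\mathcal S_\ell$ has $\Delta_k\le4\cdot2^{-\ell}$. For $\ell=1$, this is the assumption on the gaps. Applying the triangle inequality under a design that attains $H_{\mathcal P}$ gives $\rho_\ell\le64\cdot4^{-\ell}H_{\mathcal P}$. Each phase therefore takes at most
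$$128H_{\mathcal P}\log(4KL^2/\delta)+d^2+1$$
rounds. Proposition 1 and $128\cdot8\pi/9<358$ give (3). ∎

## Appendix G: Proof of Theorem 6

**(i)** Use one fixed placement for $N+1$ rounds, where $N=\lceil32M+64\log(4/\delta)\rceil$. The SBSs upload these rewards, and the coordinator forms the unbiased sample covariance $\hat\Sigma$.

The matrix $N\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ is distributed as $W^\top W$ for an $N\times M$ standard Gaussian matrix $W$. With probability at least $1-2e^{-s^2/2}$, all singular values of $W$ are within $\sqrt M+s$ of $\sqrt N$ [22, Theorem II.13]. Taking $s^2=2\log(4/\delta)$ makes $\sqrt M+s\le\sqrt N/4$. With probability at least $1-\delta/2$, the matrix $\tilde\Sigma=2\hat\Sigma$ therefore satisfies
$$\Sigma\preceq\tilde\Sigma\preceq4\Sigma .$$

Run TriPlace with $\tilde\Sigma$ and error probability $\delta/2$. Its gap estimates remain unbiased and Gaussian. The variance in (4), computed with $\tilde\Sigma$, becomes an upper bound, because $\tilde\Sigma^{-1}\Sigma\tilde\Sigma^{-1}\preceq\tilde\Sigma^{-1}$. Appendix F therefore applies. Since $\tilde\Sigma^{-1}\succeq Q/4$, the minimum in (3) grows by a factor of at most $4$.

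**(ii)** First, $\kappa\ge\operatorname{tr}\Sigma_u^{-1}\ge G$. Now assume $n\le M/2$.

Let $\Lambda$ be the likelihood ratio of $(\eta_1,\dots,\eta_n)$ under $\Sigma_u$, averaged over a uniform unit vector $u$, relative to $\Sigma=I$. Let $u,v$ be independent uniform unit vectors. Gaussian integration gives
$$\mathbb E_I[\Lambda^2]=\mathbb E_{u,v}\det\big(I-(I-\Sigma_u)(I-\Sigma_v)\big)^{-n/2}\le\mathbb E_{u,v}\big(1-(u^\top v)^2\big)^{-n/2}.$$
The variable $(u^\top v)^2$ has the $\mathrm{Beta}(\frac12,\frac{M-1}2)$ distribution. For $b>1/2$, log-convexity of the gamma function gives
$$\sqrt{\pi/b}\le\mathrm B(\tfrac12,b)\le\sqrt{\pi/(b-\tfrac12)}.$$
Therefore
$$\mathbb E_I[\Lambda^2]\le\frac{\mathrm B(\frac12,\frac{M-1-n}2)}{\mathrm B(\frac12,\frac{M-1}2)}\le\sqrt{\frac{M-1}{M-2-n}}\le2 .$$

Let $\mathcal E$ be the event that $k^*$ is returned within $n$ rounds. For fixed $\theta^*$, it depends only on $\eta_1,\dots,\eta_n$ and the algorithm's own randomness. By Cauchy–Schwarz,
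$$\tfrac12\le\mathbb E_I[\Lambda1_{\mathcal E}]\le\sqrt{2\,\mathbb P_I[\mathcal E]},$$
so $\mathbb P_I[\mathcal E]\ge1/8$.

Apply Lemma 1 with $\Sigma=I$ and $T=n$. Theorem 2 gives $H_I=H/M$, and $\mathrm{kl}(\frac18,\delta)\ge\frac18\log\frac1{8e\delta}$. Since $8e<22$, we obtain $n\ge\frac H{4M}\log\frac1{22\delta}$. ∎
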